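# A short proof that the generalized moment functions of an exponential family form a Chebyshev system

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang and Marriott (2016) parameterize mixtures of a one-parameter exponential family by moments built from the eigenfunctions of an integral operator. Their main theorem says that the resulting moment functions form a Chebyshev system. This paper proves it from Rolle's theorem and the spectral theorem for compact self-adjoint operators, without compound kernels, a composition formula or a theorem of Perron type. The assumptions are those of the original argument: a strictly monotone natural parameter and square-integrable likelihood ratios. The eigenfunctions are those with positive eigenvalues, in decreasing order and with suitable signs.

**Keywords** Chebyshev system · Mixture models · Rule of signs · Subspace iteration

## 1 Introduction

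A mixing distribution is an infinite-dimensional parameter, and one way of handling it is to retain finitely many of its moments. This paper concerns mixtures

$$f_{\mathrm{Mix}}(x;Q)=\int_a^b f(x;\theta)\,\mathrm dQ(\theta),\qquad f(x;\theta)=h(x)\exp\{\eta(\theta)T(x)-\psi(\theta)\},$$

where $a<b$ and each $f(\cdot\,;\theta)$ is a probability density with respect to a $\sigma$-finite measure $\mu$ on $\mathcal S$. Huang and Marriott (2016) expand $f_{\mathrm{Mix}}$ in the eigenfunctions of an integral operator. The coefficients are moments $\int\phi_i\,\mathrm dQ$, and the geometry of their range depends on the following property of the functions $\phi_i$; see Karlin and Studden (1966).

**Definition 1** Functions $\phi_0,\dots,\phi_r$ form a *Chebyshev system* over $[a,b]$ if $\det(\phi_i(\theta_j))_{i,j=0}^r>0$ for all $a\le\theta_0<\dots<\theta_r\le b$.

Theorem 1 of Huang and Marriott (2016) establishes this property. Their proof passes to a second integral operator, shows that its kernel is strictly totally positive, and quotes the oscillation theorem for such kernels. The difficulty lies in the quoted theorem, which goes back to Kellogg (1918) and Gantmacher and Krein (1950); see Pinkus (1996).

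The proof given here is self-contained and has three parts. Firstly, the rule of signs of Laguerre (1883) shows that the operator preserves the closed set of functions with at most $r$ sign changes. Secondly, if there is a spectral gap after the first $r+1$ eigenvalues, then iterating the operator on $r+1$ suitable components of the mixture places the whole leading eigenspace in that set. Lastly, there is always a gap, since a repeated eigenvalue would produce one zero too many at an endpoint. Counting zeros under iteration is an old idea, and its sources are credited in Sect. 4.

Section 2 sets up the operator and states the theorem. Section 3 treats the normal and Poisson examples, and Sect. 4 compares the argument with earlier ones. The proofs are in the Appendix.

## 2 Moments from an integral operator

Fix a probability density $f_0>0$ on $\mathcal S$. We make two assumptions.

- **(A1)** The function $\eta:[a,b]\to\mathbb R$ is strictly monotone.
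- **(A2)** For each $\theta\in[a,b]$, $\int f(x;\theta)^2/f_0(x)\,\mathrm d\mu(x)<\infty$.

Condition (A2) is the standing assumption of Huang and Marriott (2016, Sect. 2). Condition (A1) is implicit in their use of the strict total positivity of $f(x;\theta)$, whose $2\times2$ minors force it. Continuity of $\eta$ is not needed.

### 2.1 The operator in the natural parameter

On the real Hilbert space $H=L^2(\mathcal S,\mu)$, consider

$$(Ag)(x)=\int K(x,y)g(y)\,\mathrm d\mu(y),\qquad K(x,y)=\int_a^b\frac{f(x;\theta)}{f_0^{1/2}(x)}\,\frac{f(y;\theta)}{f_0^{1/2}(y)}\,\mathrm d\theta .$$

Let $I=[\alpha,\beta]$ be the interval whose endpoints are $\eta(a)$ and $\eta(b)$. For $t\in I$ and $g\in H$, put

$$k_t=h f_0^{-1/2}e^{tT},\qquad \hat g(t)=\langle g,k_t\rangle .$$

By (A2), $0\le k_t\le k_\alpha+k_\beta\in H$. Hence $\hat g$ is finite and, by dominated convergence, continuous on $I$.

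Let $\rho$ be the image under $\eta$ of the measure $e^{-2\psi(\theta)}\mathrm d\theta$. It is finite because $e^{\psi(\theta)}\ge\int h\min(e^{\alpha T},e^{\beta T})\,\mathrm d\mu>0$. Thus $K(x,y)=\int_I k_t(x)k_t(y)\,\mathrm d\rho(t)$ is square integrable, and Fubini's theorem gives

$$Ag=\int_I\hat g(t)\,k_t\,\mathrm d\rho(t),\qquad \langle Ag,g\rangle=\int_I\hat g^2\,\mathrm d\rho. \tag{1}$$

So $A$ is compact, self-adjoint and positive semidefinite.

Let $N\le\infty$ be the number of positive eigenvalues of $A$, counted with multiplicity. List them as $\lambda_0\ge\lambda_1\ge\cdots$, with orthonormal eigenfunctions $g_0,g_1,\dots$, and set $\lambda_N=0$ if $N$ is finite. With $\gamma_i=g_i/f_0^{1/2}$, the *moment functions* are

$$\phi_i(\theta)=\int f(x;\theta)\gamma_i(x)\,\mathrm d\mu(x)=e^{-\psi(\theta)}\,\hat g_i(\eta(\theta)). \tag{2}$$

In particular, they are finite on $[a,b]$.

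### 2.2 The Chebyshev property

**Theorem 1** *Assume (A1) and (A2). The positive eigenvalues of $A$ are simple, and the signs of $g_0,g_1,\dots$ can be chosen so that $\{\phi_i\}_{i=0}^r$ is a Chebyshev system over $[a,b]$ for every $0\le r<N$.*

*Proof* This is given in Sect. 5.2.

The range of $r$ can be read off from the model.

**Proposition 1** *Under (A1) and (A2), $N$ is the number of support points of $T(X)$, where $X$ has any of the densities $f(\cdot\,;\theta)$. In particular, Theorem 1 holds for every $r$ when this support is infinite.*

*Proof* This is given in Sect. 5.3.

The choice of signs and the bound $r<N$ are left unstated in the original theorem, but both are necessary. Replacing $g_r$ by $-g_r$ reverses the sign of the determinant. By (1), an eigenfunction with eigenvalue zero has a moment function that vanishes almost everywhere, and such a function belongs to no Chebyshev system.

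## 3 Examples

Both examples come from Huang and Marriott (2016) and use $f_0(x)=(b-a)^{-1}\int_a^b f(x;\theta)\,\mathrm d\theta$.

*Example 1* For normal components with mean $\theta$ and fixed variance $\sigma^2>0$, we have $\eta(\theta)=\theta/\sigma^2$. Since $f_0(x)\ge\min\{f(x;a),f(x;b)\}$, the ratio $f(x;\theta)/f_0(x)$ grows at most exponentially in $|x|$, which gives (A2). Theorem 1 therefore applies for every $r$.

*Example 2* For Poisson components with mean $\theta\in[0,b]$, we have $f_0(x)\ge e^{-b}b^x/(x+1)!$. Hence $f(x;\theta)^2/f_0(x)\le e^b(x+1)b^x/x!$, which gives (A2). However, $\eta(\theta)=\log\theta$ is not finite at $0$, so this endpoint lies outside the exponential family. A short addition to the proof covers it.

**Proposition 2** *For Poisson components with mean $\theta\in[0,b]$ and any density $f_0>0$ satisfying (A2), the conclusions of Theorem 1 hold with $N=\infty$.*

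*Proof* This is given in Sect. 5.4.

## 4 Discussion and conclusion

The Chebyshev property is a known result, and the contribution of this paper is the route to it. We close by comparing that route with the two established ones.

*The links to total positivity* Written out in full, the classical proof needs four ingredients:

1. positivity of all minors of the exponential kernel;
2. the composition formula for determinants;
3. Schur's description of the spectrum of the compound operators, which act on functions of $r+1$ variables;
4. Jentzsch's theorem on the leading eigenfunction of a positive kernel.

An account is given by Pinkus (1996). Bérard and Helffer (2018) and Albert and Levandosky (2026) give recent arguments of this kind for other operators.

Proposition 3 below is essentially the Rolle induction that usually proves the first ingredient. The other three are replaced by its direct consequences in Proposition 4, the estimate (4) and the count (5). No second operator is introduced, and a determinant appears only to translate the conclusion into Definition 1. The classical theorem covers general strictly totally positive kernels, whereas this proof is written for the exponential families of Theorem 1.

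*The links to sign counting* Following zeros under iteration goes back to Sturm and Liouville; see Bérard and Helffer (2017). In the arguments presented there, the bound for linear combinations is deduced from the simplicity of the eigenvalues and the number of zeros of each eigenfunction, both of which must be known beforehand.

The closest work in method is the variation-diminishing treatment of strictly totally positive matrices; see Elias and Pinkus (2002) and Pinkus (2010, Chap. 5). Step 2 below adapts a device familiar from that theory, which is to make an end coordinate of an eigenvector vanish. Step 1 is the convergence estimate for subspace iteration (Golub and Van Loan 1996). Locating a leading eigenspace inside an invariant non-convex cone is the idea behind the results of Krasnosel'skij et al. (1989) and Fusco and Oliva (1991). No priority is claimed for any of these devices.

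The economy comes from how they are combined. Any $r+1$ components of the mixture span a space of functions with at most $r$ sign changes, so a starting space for the iteration is found just by extracting a basis from a spanning set. All linear combinations of eigenfunctions are then handled at once. The proof needs no lower bound on a number of zeros, no exact count for individual eigenfunctions, no multiplicities of zeros and no interior points of a cone.

## Appendix A

### 5.1 The rule of signs

Let $\mathcal P_r$ be the set of nonzero real polynomials of degree at most $r$. For a function $F$ on a nondegenerate interval $J$ with interior $J^\circ$, let $Z_J(F)$ be the number of distinct zeros of $F$ in $J$. We use the convention that $Z_J(F)=0$ if $F$ vanishes identically.

For $F$ continuous on $J$,

$$Z_{J^\circ}(F)\le r\quad\Longrightarrow\quad pF\ge0\ \text{ on } J\ \text{ for some }p\in\mathcal P_r. \tag{3}$$

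Indeed, take $p(t)=\pm\prod(t-c)$, where $c$ runs over the zeros at which $F$ changes sign.

The next statement is Laguerre's rule, with its classical proof; see Pólya and Szegő (1976, Part V).

**Proposition 3** *Let $Y$ and $u$ be real measurable functions on a space with measure $\nu$, and let $F(t)=\int e^{tY}u\,\mathrm d\nu$ converge absolutely for $t\in J$. If $p(Y)u\ge0$ almost everywhere for some $p\in\mathcal P_r$, then $Z_J(F)\le r$.*

*Proof* We use induction on $r$. If $p$ has no real root, as happens when $r=0$, then $u$ has one sign almost everywhere. In that case $F$ vanishes everywhere or nowhere.

Otherwise write $p(y)=(y-c)q(y)$ with $q\in\mathcal P_{r-1}$. By dominated convergence, $F$ is continuous on $J$, and on $J^\circ$

$$\big(e^{-ct}F(t)\big)'=e^{-ct}F_1(t),\qquad F_1(t)=\int e^{tY}(Y-c)u\,\mathrm d\nu,$$

where the last integral converges absolutely. If $F$ has $r+1$ zeros in $J$, Rolle's theorem gives $r$ zeros of $F_1$ in $J^\circ$. The induction hypothesis, applied to $q$ and $(Y-c)u$, then gives $F_1\equiv0$. So $e^{-ct}F(t)$ is constant, and $F\equiv0$. □

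**Definition 2** The set of functions with *at most $r$ sign changes* is

$$\mathcal C_r=\{g\in H:\ p(T)g\ge0\ \text{ almost everywhere, for some }p\in\mathcal P_r\}.$$

**Proposition 4** *Assume (A1) and (A2), and let $r\ge0$ and $g\in H$.*

- (a) *The set $\mathcal C_r$ is closed in $H$.*
- (b) *If $g\in\mathcal C_r$, then $Z_I(\hat g)\le r$.*
- (c) *If $Z_{I^\circ}(\hat g)\le r$, then $Ag\in\mathcal C_r$.*
- (d) *If $t_0,\dots,t_r\in I$ are distinct, then every combination $\sum_{j=0}^r c_jk_{t_j}$ lies in $\mathcal C_r$.*

*In particular, $A\mathcal C_r\subseteq\mathcal C_r$ by (b) and (c).*

*Proof* For (a), let $w_n\to w$ in $H$ with $p_n(T)w_n\ge0$, and scale the coefficient vector of each $p_n\in\mathcal P_r$ to unit length. Along a subsequence, $p_n\to p\in\mathcal P_r$ and $w_n\to w$ almost everywhere. Hence $p(T)w\ge0$ almost everywhere.

Part (b) is Proposition 3 with $Y=T$, $u=hf_0^{-1/2}g$ and $\nu=\mu$.

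In both (c) and (d), the function in question has the form $hf_0^{-1/2}F(T)$, where

$$F(y)=\int_I e^{yt}u(t)\,\mathrm d\nu(t),\qquad y\in\mathbb R,$$

and $pu\ge0$ for some $p\in\mathcal P_r$. In (c), take $\nu=\rho$ and $u=\hat g$, and obtain $p$ from (3). In (d), take counting measure on the $t_j$ and $u(t_j)=c_j$, and let $p$ interpolate the values $c_j$ (or $p=1$ if all of them vanish). Proposition 3 gives $Z_{\mathbb R}(F)\le r$. By (3), $qF\ge0$ on $\mathbb R$ for some $q\in\mathcal P_r$, so $hf_0^{-1/2}F(T)\in\mathcal C_r$. □

### 5.2 Proof of Theorem 1

For $r<N$, let $V_r=\operatorname{span}(g_0,\dots,g_r)$. If $v\in V_r$ is nonzero, then $Av\ne0$, and so $\hat v\not\equiv0$ by (1).

*Step 1: if $\lambda_r>\lambda_{r+1}$, then $V_r\subseteq\mathcal C_r$.*

No nonzero vector of $V_r$ is orthogonal to every $k_t$, so the orthogonal projections of the $k_t$ onto $V_r$ span $V_r$. Choose $k_{t_0},\dots,k_{t_r}$ whose projections form a basis. Their span is then the graph $\{v+Lv:v\in V_r\}$ of a linear map $L:V_r\to V_r^\perp$. This graph lies in $\mathcal C_r$ by Proposition 4(d).

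Given $v\in V_r$ and $n\ge1$, let $v_n\in V_r$ solve $A^nv_n=v$, so that $\|v_n\|\le\lambda_r^{-n}\|v\|$. The operator $A$ preserves $\mathcal C_r$, and it maps $V_r^\perp$ to itself with norm at most $\lambda_{r+1}$. Therefore

$$v+A^nLv_n=A^n(v_n+Lv_n)\in\mathcal C_r,\qquad \|A^nLv_n\|\le\Big(\frac{\lambda_{r+1}}{\lambda_r}\Big)^{n}\|L\|\,\|v\|\longrightarrow0. \tag{4}$$

Since $\mathcal C_r$ is closed, $v\in\mathcal C_r$.

*Step 2: $\lambda_r>\lambda_{r+1}$ for every $r<N$.*

Suppose that $\lambda_r=\lambda_{r+1}$. Then some nonzero combination $v$ of $g_r$ and $g_{r+1}$ satisfies $\hat v(\beta)=0$. By compactness of $A$, there is a last index $s$ with $\lambda_s=\lambda_r$. Step 1 gives $v\in\mathcal C_s$, so $m=Z_{I^\circ}(\hat v)$ is finite by Proposition 4(b).

Now $v=Av/\lambda_r\in\mathcal C_m$ by Proposition 4(c). Counting the zero at $\beta$ and using Proposition 4(b) again, we obtain the contradiction

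$$m+1\le Z_I(\hat v)\le m. \tag{5}$$

*Step 3: the signs.*

By Steps 1 and 2 and Proposition 4(b), every nontrivial combination of $\hat g_0,\dots,\hat g_r$ has at most $r$ zeros in $I$. Hence $\det(\hat g_i(t_j))_{i,j=0}^r\ne0$ whenever the $t_j$ are distinct. By continuity, this determinant has constant sign on the convex set of increasing tuples, and also on that of decreasing tuples.

By (2) and (A1), $\det(\phi_i(\theta_j))_{i,j=0}^r$ is therefore nonzero and of constant sign for $\theta_0<\dots<\theta_r$. Replacing $g_r$ by $-g_r$ reverses this sign and leaves the smaller determinants unchanged. Choosing the signs of $g_0,g_1,\dots$ in turn makes all the determinants positive. □

### 5.3 Proof of Proposition 1

By (1) and the continuity of $\hat g$, the kernel of $A$ is the orthogonal complement of $\{k_t:t\in\operatorname{supp}\rho\}$. So $N$ is the dimension of the closed span of these functions. The measure $\rho$ is nonzero and, by (A1), has no atoms, so its support is infinite.

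Let $M\le\infty$ be the number of support points of $T(X)$. Suppose that $r<M$ and $\sum_{j=0}^rc_jk_{t_j}=0$, with distinct $t_j$. Then $F(y)=\sum_jc_je^{t_jy}$ vanishes on the support of $T(X)$, and so at more than $r$ points. The proof of Proposition 4(d) showed that $Z_{\mathbb R}(F)\le r$, so $F\equiv0$. Letting $y\to\infty$ shows that every $c_j$ is zero. Thus $N\ge M$.

If $M$ is finite, every $k_t$ is a combination of the $M$ functions $hf_0^{-1/2}\mathbf 1\{T=y\}$, with $y$ in the support. Thus $N\le M$. □

### 5.4 Proof of Proposition 2

First consider $\theta\in(0,b]$, and take $I=(-\infty,\beta]$ with $\beta=\log b$. Since $T(x)=x\ge0$, we have $0\le k_t\le k_\beta\in H$, so each $\hat g$ is bounded and continuous. The measure $\rho$ is the image of $e^{-2\theta}\mathrm d\theta$, so it is finite.

The proof of Proposition 4 remains valid if, in part (c), $F$ is considered on $[0,\infty)$ in place of $\mathbb R$. Steps 1 and 2 and Sect. 5.3 are unchanged. So $N=\infty$, the positive eigenvalues are simple, and $V_r\subseteq\mathcal C_r$ for every $r$.

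Let $v=\sum_{i=0}^rc_ig_i\ne0$ and $\phi=\sum_{i=0}^rc_i\phi_i$. Then $\phi$ has at most $r$ zeros in $(0,b]$. Suppose that $\phi(0)=0$, which means that $v(0)=0$. Since $v\in AV_r$, the proof of Proposition 4(c) gives $v(x)=h(x)f_0^{-1/2}(x)F(x)$, where $F$ has at most $r$ zeros in $[0,\infty)$. One of them is $0$, so $r\ge1$ and $v\in\mathcal C_{r-1}$ by (3). Hence $\phi$ has at most $r-1$ zeros in $(0,b]$.

In either case, $\phi$ has at most $r$ zeros in $[0,b]$. Each $e^\theta\phi_i(\theta)$ is a power series that converges absolutely at $b$, so $\phi_i$ is continuous on $[0,b]$. The argument of Step 3 now applies directly to $\det(\phi_i(\theta_j))$. □

## References

Albert, J., Levandosky, S. (2026). Total positivity and spectral properties of linearized operators. arXiv:2603.23876.

Bérard, P., Helffer, B. (2017). Sturm's theorem on zeros of linear combinations of eigenfunctions. arXiv:1706.08247.

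Bérard, P., Helffer, B. (2018). Sturm's theorem on the zeros of sums of eigenfunctions: Gelfand's strategy implemented. arXiv:1807.03990.

Elias, U., Pinkus, A. (2002). Nonlinear eigenvalue–eigenvector problems for STP matrices. *Proceedings of the Royal Society of Edinburgh, Section A*, *132*, 1307–1331.

Fusco, G., Oliva, W. M. (1991). A Perron theorem for the existence of invariant subspaces. *Annali di Matematica Pura ed Applicata*, *160*, 63–76.

Gantmacher, F. R., Krein, M. G. (1950). *Oscillation matrices and kernels and small vibrations of mechanical systems* (2nd ed., in Russian). Moscow: Gostekhizdat.

Golub, G. H., Van Loan, C. F. (1996). *Matrix computations* (3rd ed.). Baltimore: Johns Hopkins University Press.

Huang, Z., Marriott, P. (2016). Parameterizing mixture models with generalized moments. *Annals of the Institute of Statistical Mathematics*, *68*, 269–297.

Karlin, S., Studden, W. J. (1966). *Tchebycheff systems: With applications in analysis and statistics*. New York: Wiley.

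Kellogg, O. D. (1918). Orthogonal function sets arising from integral equations. *American Journal of Mathematics*, *40*, 145–154.

Krasnosel'skij, M. A., Lifshits, Je. A., Sobolev, A. V. (1989). *Positive linear systems: The method of positive operators*. Berlin: Heldermann.

Laguerre, E. (1883). Mémoire sur la théorie des équations numériques. *Journal de Mathématiques Pures et Appliquées (3)*, *9*, 99–146.

Pinkus, A. (1996). Spectral properties of totally positive kernels and matrices. In *Total positivity and its applications* (pp. 477–511). Dordrecht: Kluwer.

Pinkus, A. (2010). *Totally positive matrices*. Cambridge: Cambridge University Press.

Pólya, G., Szegő, G. (1976). *Problems and theorems in analysis II*. Berlin: Springer.
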